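# Inapproximability of decompositions of partially defined Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of choosing the variable sets in a decomposition of a partially defined Boolean function is shown to be inapproximable. For every $\varepsilon>0$, it is NP-hard to distinguish data that have a positive decomposition into $c(\varepsilon)$ functions of at most $\varepsilon n$ variables each, from data on which every hierarchy of $K$ functions, each reading at most $(1-\varepsilon)n$ variables, has accuracy at most $1/2+\eta$. Here $K$ and $\eta>0$ are arbitrary constants. Weaker gaps are proved for disjoint variable sets and for completely specified functions.

## 1. Introduction

Data analysis, learning theory and logic design share the following problem. We are given positive and negative examples described by $n$ binary attributes. We wish to explain them by a few intermediate concepts, each of which depends on only a part of the attributes.

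Suppose, for instance, that the examples are sensor readings from working and faulty machines, and that faults are known to be determined by a few indicators, each computed from one percent of the sensors. Recovering these indicators may be too much to ask. We might accept many more indicators, let each read 99 percent of the sensors, let them use one another's values, and require a correct diagnosis for only 51 percent of the examples. We shall show that even this task is NP-hard, whatever constant number of indicators is allowed.

Formally, a *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$. An *extension* is a Boolean function equal to 1 on $T$ and to 0 on $F$. Boros, Gurvich, Hammer, Ibaraki and Kogan [4] studied extensions of the *scheme*

$$f=g(S_0,h_1(S_1),\dots,h_k(S_k)) \tag{1}$$

for prescribed, possibly overlapping, variable sets $S_i$. They obtained polynomial algorithms for small schemes and NP-completeness for larger ones. Further positive and Horn schemes were treated in [19]. The conclusions of [4] single out the search for the sets $S_i$ as the more important problem. Ono, Makino and Ibaraki [21] proved an exact version of this search NP-complete and proposed a heuristic. Decompositions constrained only by the number and size of the sets have since been studied as a model of computation [15,18].

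Two kinds of inapproximability results bear on the problem. For *prescribed* sets, the number of inner functions is hard to approximate. This follows from the connection with graph coloring in [4] and the hardness of coloring; see [8,22] for recent results and [11,14] for related work on two-party communication. Such results do not apply to a solution that regroups the variables. There are also strong results on the *size* of a hypothesis, or its number of relevant variables, such as [13,16]. These do not exclude a solution that reads every variable and uses tables far larger than those of the planted decomposition.

In this paper the solution may regroup the variables and enlarge its sets from $\varepsilon n$ to $(1-\varepsilon)n$. Since one set of size $n$ always suffices, this covers essentially the whole range of set sizes. The number of functions is an arbitrary constant throughout.

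## 2. Main results

We write $x[S]$ for the restriction of $x$ to $S$, $[K]=\{1,\dots,K\}$, and $m=|T|+|F|$. A scheme is *positive* if all its functions are monotone nondecreasing.

Our negative cases exclude more than the two-level schemes (1). A *$(K,s)$-network* is a sequence of $K$ arbitrary Boolean functions, called gates. Gate $k$ reads a set $R_k$ of at most $s$ variables, together with the values of all earlier gates, and the last gate gives the output. A scheme (1) with all $|S_i|\le s$ is a $(k+1,s)$-network. The *accuracy* of a network is the fraction of the $m$ examples that it classifies correctly.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is an integer $c$ such that, for every fixed $K$ and $\eta>0$, it is NP-hard to distinguish the following cases for a pdBf $(T,F)$:*

(a) *$(T,F)$ has an extension of a positive scheme $g(h_1(S_1),\dots,h_c(S_c))$ with all $|S_i|\le\varepsilon n$;*

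(b) *every $(K,(1-\varepsilon)n)$-network has accuracy at most $1/2+\eta$.*

*This holds even if $(T,F)$ is given as a table with $2^n$ entries from $\{0,1,*\}$.*

Note that $K$ is chosen after $c$, and may be arbitrarily larger. Thus, unless P = NP, no polynomial algorithm can take data satisfying (a) and produce a $(K,(1-\varepsilon)n)$-network of accuracy above $1/2+\eta$.

If the planted sets have to form a partition, we still obtain an arbitrarily large ratio of set sizes.

**Theorem 2.** *For every positive integer $a$ there are $r$ and $c$ such that, for every fixed $K$ and $\eta>0$, it is NP-hard to distinguish the following cases for a pdBf whose variables are partitioned into $r$ equal classes:*

(a) *it has an extension of a positive scheme $g(h_1(S_1),\dots,h_c(S_c))$ in which every $S_i$ is a class, repetitions being allowed;*

(b) *every $(K,an/r)$-network has accuracy at most $1/2+\eta$.*

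A gap approaching a factor of two remains when no value is missing.

**Theorem 3.** *For every $\varepsilon\in(0,1/4)$ there is $c$ such that, for every fixed $K$, it is NP-hard to distinguish the following cases, given the truth table of $f:\{0,1\}^n\to\{0,1\}$:*

(a) *$f=g(h_1(S_1),\dots,h_c(S_c))$ with all $|S_i|\le(1/2+\varepsilon)n$;*

(b) *no $(K,(1-\varepsilon)n)$-network computes $f$ exactly.*

All reductions are deterministic. The degrees of their polynomial running times depend on the fixed parameters.

The proof encodes a message into blocks placed on a binary tree of depth $d$. If a given formula is satisfiable, every message bit can be recovered from a few bits computed from single blocks. Otherwise the message is hidden from any fixed number of functions that see $d$ blocks each, even if they also see most of the variables storing every other block.

One level of the encoding is a variant of Håstad's three-query test [12], and we use his Fourier argument. Functions seeing $d$ blocks correspond to the bounded collusion protocols of [5,17]. Blocks are stored using finite field multiplication, a known hard function for multiparty communication [9]. Proposition 1 adapts the densification method of Conlon, Fox and Zhao [6] (see also [7]), and Proposition 2 is a form of weak regularity [10]. The new ingredients are the recursive encoding and its analysis, in which regularization preserves two kinds of structure at once.

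## 3. Basic notations and tools

Fix $K\ge2$, and let $V=V_1\times\dots\times V_K$ be a finite set with the uniform measure. A *cylinder product* is a function $\prod_k\varphi_k$, where $\varphi_k:V\to[-1,1]$ does not depend on coordinate $k$. Let $\mathcal C(V)$ be the convex hull of the cylinder products. It contains $\pm1$ and is closed under multiplication.

For independent uniform $v,v'\in V$ and $\omega\in\{0,1\}^K$, let $v_\omega$ take coordinate $k$ from $v$ if $\omega_k=0$, and from $v'$ otherwise. Applying the Cauchy–Schwarz inequality $K$ times gives the standard estimate (see [3,9])

$$|\mathbb E\,G\varphi|^{2^K}\le \mathbb E\prod_\omega G(v_\omega)\qquad(G:V\to\mathbb R,\ \varphi\in\mathcal C(V)). \tag{2}$$

A *density* is a nonnegative function of mean 1. A density $\nu$ has *quality $t$* if, for some $\Lambda\ge2$,

$$\nu\le\Lambda\quad\text{and}\quad|\mathbb E(\nu-1)\varphi|\le\Lambda^{-t}\ \text{ for all }\varphi\in\mathcal C(V). \tag{3}$$

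A product of $r$ spaces of this kind is again a $K$-fold product: we group together all the $k$th coordinates. Consider products of $r$ densities, one on each space, satisfying (3) with a common $\Lambda$. Replacing the factors by 1 one at a time gives an error of at most $r\Lambda^{-t}$. Hence these products, and all their mixtures, have quality $t/r-1$, with bound $\Lambda^r$.

We first show that a function which correlates with a member of $\mathcal C(V)$ also correlates with one built from its own values.

**Proposition 1.** *There is an integer $p=p(K)$ with the following property. For every density $\nu$ of quality $t$ there is a map $Y\mapsto Y^*$, from functions $V\to[-1,1]$ to $\mathcal C(V)$, such that:*

(i) *$Y^*(v)$ is a polynomial of degree at most $p$ in the values of $Y$, whose coefficients are nonnegative, have sum at most 1, and depend only on $\nu$ and $v$;*

(ii) *$|\mathbb E\,\nu Y\varphi|^p\le\mathbb E\,\nu YY^*+o(1)$ for all $\varphi\in\mathcal C(V)$.*

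*Here $o(1)$ depends only on $K$ and $t$, and tends to 0 as $t\to\infty$.*

**Proof.** Start with $G_\omega=\nu Y$ for all $\omega$, and put $A=\mathbb E\prod_\omega G_\omega(v_\omega)$. By (2), initially $A\ge|\mathbb E\,\nu Y\varphi|^{2^K}$. We replace the functions $G_\omega$ with $\omega\neq0$, one at a time, by functions bounded by 1.

To treat $\omega$, let

$$H(z)=\mathbb E\Big[\prod_{\omega'\ne\omega}G_{\omega'}(v_{\omega'})\ \Big|\ v_\omega=z\Big].$$

Define $N(z)$ in the same way, with $\nu$ in place of each remaining factor $\nu Y$, and 1 in place of each factor already replaced. Then $|H|\le N\le\Lambda^{2^K}$. The new $G_\omega$ is $H/\max(1,N)$.

Once the vertex opposite to $v_\omega$ is fixed, each factor in $H$ ignores a coordinate of $z$. Hence $H^2\in\Lambda^{2^{K+1}}\mathcal C(V)$, and (3) gives

$$A^2=(\mathbb E\,\nu YH)^2\le\mathbb E\,\nu H^2\le\mathbb EH^2+o(1).$$

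The new value of $A$ satisfies

$$A'=\mathbb E\frac{H^2}{\max(1,N)}\ge\mathbb EH^2-\mathbb E\,N|N-1|.$$

Both $\mathbb EN$ and $\mathbb EN^2$ are averages of products of at most $2^{K+1}$ values of $\nu$, taken at formally distinct tuples of independent coordinates. As a function of any one tuple, the other factors form a cylinder product multiplied by at most $\Lambda^{2^{K+1}}$. Removing the factors successively by (3), we obtain $\mathbb E(N-1)^2=O_K(\Lambda^{2^{K+1}-t})$. Therefore $\mathbb E\,N|N-1|=o(1)$, and $A'\ge A^2-o(1)$.

After all replacements, put

$$Y^*(v)=\mathbb E_{v'}\prod_{\omega\ne0}G_\omega(v_\omega).$$

This function lies in $\mathcal C(V)$, and the final value of $A$ is $\mathbb E\,\nu YY^*$. This proves (ii). At each step, $H(z)$ is a polynomial of bounded degree in the values of $Y$, with nonnegative coefficients of sum at most $N(z)$. Since $N$ does not depend on $Y$, (i) follows. □

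To avoid nested error parameters, we now work with sequences of finite probability spaces and functions, suppressing the index. The symbol $\lim$ denotes the limit along a fixed free ultrafilter. Functions are defined for *all* combinations of their arguments, including those of probability zero.

Let $\mathcal F$ be a convex family of $[-1,1]$-valued functions of an argument $a$, containing $\pm1$ and closed under multiplication. It may vary with the index. A sequence of functions is *$\mathcal F$-bounded in $a$* if there is a constant $B$, independent of the index, such that every fixing of the other arguments gives a member of $B\mathcal F$. Such sequences form an algebra.

A sequence is *blind in $z\in V$* if it is $\mathcal C(V)$-bounded in $z$. By (3), we have the following rule.

> (R) Suppose that a function is blind in $z$, and that the densities of $z$ given the other arguments have quality $t\to\infty$. Then replacing $z$ by an independent uniform point does not change the limit of its expectation.

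**Proposition 2.** *Let $u,a,b,z$ be a sequence of finite random variables. Suppose that, given $u$, the variable $a$ is independent of $(b,z)$, and $z\in V$ has a density $\nu_u$ of quality $t\to\infty$. Let $\Delta\subset\mathbb R^s$ be a fixed compact convex set with nonempty interior.*

*Let $\Phi(u,a,z)$ be $\Delta$-valued, with coordinates blind in $z$. Let $Y_1,\dots,Y_s$ be functions of $(u,a,b,z)$ that are $\mathcal F$-bounded in $a$. Then for every $\kappa>0$ there is a $\Delta$-valued $\Gamma(u,a,z)$, with coordinates both blind in $z$ and $\mathcal F$-bounded in $a$, such that*

$$\Big|\lim\mathbb E\sum_l(\Phi_l-\Gamma_l)Y_l\Big|\le\kappa .$$

**Proof.** Give the uniformly bounded sequences of functions the semi-inner product $\langle X,Y\rangle=\lim\mathbb E\,XY$, and pass to the associated Hilbert space. Let $\mathcal Z$ be the algebra of sequences of functions of $(u,a,z)$ that are both blind in $z$ and $\mathcal F$-bounded in $a$. Let $P$ be the orthogonal projection onto its closure.

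First, for any $\Delta$-valued $X$, the tuple $PX$ is a limit of $\Delta$-valued tuples from $\mathcal Z$. Indeed, composing a tuple from $\mathcal Z$ with the nearest-point map onto $\Delta$ does not increase its distance from $X$. On a bounded set, this map is a uniform limit of $\Delta$-valued polynomial maps: shrink it toward an interior point and apply the Weierstrass theorem. As $\mathcal Z$ is an algebra, the distance to $X$ thus has a $\Delta$-valued minimizing sequence from $\mathcal Z$. Every minimizing sequence converges to $PX$.

Next, let $Y$ be $\mathcal F$-bounded in $a$, and let $X(u,a,z)$ be blind in $z$ with constant $B$. We claim that

$$\langle Y-PY,X\rangle=0. \tag{4}$$

Average $Y$ over the conditional distribution of $b$ given $(u,z)$, using the value 0 where $(u,z)$ has probability zero. This preserves $\mathcal F$-boundedness. By conditional independence, it also preserves inner products with functions of $(u,a,z)$. So we may assume that $Y$ does not depend on $b$ and, after scaling, that $|Y|\le1$.

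Given $\theta>0$, choose $Z\in\mathcal Z$ with $|Z|\le1$ and $\|Z-PY\|\le\theta$, and put $W=(Y-Z)/2$. Apply Proposition 1 to each function $W(u,a,\cdot)$, with density $\nu_u$, to obtain $W^*$. This function is blind in $z$. It is also $\mathcal F$-bounded in $a$ by (i), because the coefficients there do not depend on $a$. Thus $W^*\in\mathcal Z$, and (ii) and Jensen's inequality give

$$\big(|\langle W,X\rangle|/B\big)^p\le\langle W,W^*\rangle=\tfrac12\langle PY-Z,W^*\rangle\le\theta .$$

Letting $\theta\to0$ proves (4).

Consequently $\langle\Phi_l,Y_l\rangle=\langle\Phi_l,PY_l\rangle=\langle P\Phi_l,Y_l\rangle$. Take for $\Gamma$ a $\Delta$-valued tuple from $\mathcal Z$ sufficiently close to $P\Phi$. □

## 4. Schemes on a binary tree

We reduce from the following problem.

**Label cover**

*Instance:* A bipartite multigraph, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$, whose left and right ends are denoted by $u_1$ and $u_2$.

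*Value:* The maximum, over all labelings $\lambda$ of the vertices, of the fraction of edges with $\pi_e(\lambda(u_2))=\lambda(u_1)$.

The PCP theorem and parallel repetition [1,23] give the following. For every $\delta>0$ there are a finite set $\Sigma(\delta)$ and a polynomial reduction from 3-SAT to instances with label set $\Sigma(\delta)$, under which satisfiable formulas have value 1 and unsatisfiable ones have value at most $\delta$.

Given instances $\mathcal L_1,\dots,\mathcal L_d$, we define a random *encoding* of a message $w\in\{0,1\}^M$. It places a *block* at every node of the complete binary tree of depth $d$. For $d=0$, the only block is $w$.

For $d\ge1$, let $\Sigma$ be the label set of $\mathcal L_1$. A *table* is an $[M]\times\Sigma$ array with entries in $\mathbb F_2^3$. All choices below are independent and uniform.

1. Choose an edge $e$ of $\mathcal L_1$, with ends $u_1,u_2$ and map $\pi$, and choose two tables $w^1,w^2$.
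2. For each $(j,l)$, choose $\xi(j,l)$ among the four triples whose majority is $w_j$. Define
$$w^0(j,l)=w^1(j,\pi(l))+w^2(j,l)+\xi(j,l). \tag{5}$$
3. Place $(e,w^0)$ at the root.
4. For $s=1,2$, regard $w^s$ as a message of $3M|\Sigma|$ bits. Encode it on subtree $s$ using $\mathcal L_2,\dots,\mathcal L_d$, and prefix every block of that subtree by $u_s$.

By induction, the blocks determine the message and all the random choices. Hence the encodings of different messages are uniform distributions on disjoint sets of equal size.

**Proposition 3.** *There is a Boolean function $g_d$ of $c_d<2\cdot6^d$ arguments, each argument being assigned to a node, with the following property. If all the instances have value 1, then for every $j\in[M]$ there are Boolean functions $h_{j,1},\dots,h_{j,c_d}$, each of the block at its assigned node, such that*

$$w_j=g_d(h_{j,1},\dots,h_{j,c_d})$$

*for every encoding of every $w$. The function $g_d$ and the assignment depend only on $d$.*

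**Proof.** For $d=0$, take $c_0=1$. For $d\ge1$, let $\lambda$ satisfy all edges of $\mathcal L_1$. By (5),

$$w_j=\operatorname{Maj}\big(w^0(j,\lambda(u_2))+w^1(j,\lambda(u_1))+w^2(j,\lambda(u_2))\big).$$

The root supplies the first triple. Every block in subtree $s$ contains $u_s$, and therefore determines which three bits of $w^s$ are needed. These bits are recovered recursively. Thus $c_d=6c_{d-1}+3$, so $c_d=(8\cdot6^d-3)/5$. □

**Example 1.** For $d=1$, a function that sees the root and a leaf knows the edge $e$. It can choose labels satisfying just that edge, so functions of two blocks need no global labeling. For larger $d$, the leftmost leaf contains one end of each of $d$ independent edges. No block contains the missing ends of two of these edges. The same shortcut therefore requires $d+1$ blocks.

## 5. Functions that see at most $d$ blocks

A gate may read most of the variables representing a block without reading all of them. We model this as follows.

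A *storage of quality $t$* assigns to each node $i$ a space $V_{i,1}\times\dots\times V_{i,K}$, and to each possible block at $i$ a density on this space. All these densities satisfy (3) with a common $\Lambda$. Given the blocks, a point is drawn independently at every node from the corresponding density. Let $v=(v_{i,k})$ be the result, and let $\mathbb E_w$ denote expectation over the encoding of $w$ and its storage.

A *$d$-pattern* is a list $C_1,\dots,C_K$ of sets of at most $d$ nodes each. A *product with this pattern* is a function $\Psi(v)=\prod_kf_k(v)$, where $|f_k|\le1$, and $f_k$ does not depend on $v_{i,k}$ for any $i\notin C_k$.

**Proposition 4.** *For all $d\ge0$, $K\ge2$, $M\ge1$ and $\eta>0$, there are $\delta_1,\dots,\delta_d>0$ and $t$ with the following property. Suppose that each $\mathcal L_j$ has label set $\Sigma(\delta_j)$ and value at most $\delta_j$, and that the storage has quality $t$. Then*

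$$|\mathbb E_w\Psi-\mathbb E_{w'}\Psi|\le\eta$$

*for all $w,w'\in\{0,1\}^M$ and every product $\Psi$ with a $d$-pattern.*

**Proof.** We use induction on $d$. For $d=0$, the function $\Psi$ is a cylinder product, and the difference is at most $2^{1-t}$.

Let $d\ge1$, and fix $\delta_1=\eta^2/2$ and $\Sigma=\Sigma(\delta_1)$. For each index $\iota=1,2,\dots$, take $\delta_2,\dots,\delta_d$ and $t\ge\iota$ from the induction hypothesis, for message length $3M|\Sigma|$ and error $1/\iota$. If none of these choices works, we obtain a sequence of counterexamples with

$$A:=\mathbb E_w\Psi-\mathbb E_{w'}\Psi>\eta .$$

The size of the tables at the top level is constant along this sequence.

Write $v=(v^0,v^1,v^2)$ for the parts stored at the root and at the two subtrees. Let $I_1$ be the set of indices $k$ for which $C_k$ lies in subtree 1. Let $I_2$ consist of the remaining indices for which $C_k$ lies in subtree 2, and let $I_0$ contain the rest. Factor $\Psi=\Psi_0\Psi_1\Psi_2$ accordingly. Then $\Psi_1$ is blind in $(v^0,v^2)$, and $\Psi_2$ is blind in $(v^0,v^1)$.

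On subtree $s$, consider the pattern whose $k$th set is empty for $k\in I_s$, and is the part of $C_k$ in that subtree otherwise. This is a $(d-1)$-pattern. Let $\mathcal F_s$ be the convex hull of its products. This family is closed under multiplication and contains all cylinder products. The function $\Psi_0\Psi_{3-s}$ is $\mathcal F_s$-bounded in $v^s$.

Consider the experiment in which $e,w^0,w^1,w^2$ are independent and uniform, after which steps 3 and 4 and the storage proceed as usual. Given $e$, the true distribution of the three tables has a density with respect to the uniform one, bounded by $2^{M|\Sigma|}$. Let $\sigma(e,w^0,w^1,w^2)$ be the difference of these densities for $w$ and $w'$. In this experiment,

$$A=\mathbb E\,\sigma\Psi_0\Psi_1\Psi_2 .$$

Fix $0<\kappa<\eta/2$.

*Step 1: regularizing $\Psi_1$ and $\Psi_2$.* Apply Proposition 2 with

$$u=u_1,\qquad a=(w^1,v^1),\qquad b=(e,w^0,w^2),\qquad z=(v^0,v^2).$$

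Given $u$, the variable $a$ is independent of $(b,z)$, and the density of $z$ is a mixture of products of storage densities. Let $\mathcal F$ consist of the functions that belong to $\mathcal F_1$ for every fixed $w^1$. Take $\Delta=[-1,1]$, $\Phi=\Psi_1$ and $Y=\sigma\Psi_0\Psi_2$. We may then replace $\Psi_1$ by a function $\Gamma_1(u_1,w^1,v)$ that is $\mathcal F_1$-bounded in $v^1$ and is still blind in $(v^0,v^2)$.

In particular, $\sigma\Psi_0\Gamma_1$ is $\mathcal F_2$-bounded in $v^2$. The symmetric application therefore replaces $\Psi_2$ by a function $\Gamma_2(u_2,w^2,v)$ that is $\mathcal F_2$-bounded in $v^2$ and blind in $(v^0,v^1)$. We have $|\Gamma_s|\le1$ and

$$\lim\mathbb E\,\sigma\Psi_0\Gamma_1\Gamma_2\ge\eta-2\kappa. \tag{6}$$

*Step 2: using the induction hypothesis.* The whole integrand in (6) is $\mathcal F_s$-bounded in $v^s$, for both $s=1$ and $s=2$. For fixed $u_s$, the densities on subtree $s$ form a storage for the encoding of depth $d-1$. We may thus draw $v^1$ from an encoding of the zero table instead of $w^1$, keeping the prefix $u_1$, at a cost of $O(1/\iota)$. We then do the same for $v^2$. The tables $w^1,w^2$ remain uniform arguments of the integrand, but are now independent of $(e,w^0,v)$.

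Put $Z(e,w^0,v)=\mathbb E_{w^1,w^2}\,\sigma\Gamma_1\Gamma_2$. Since $\Psi_0$ depends only on $v$, the Cauchy–Schwarz inequality gives

$$\lim\mathbb E Z^2\ge(\eta-2\kappa)^2. \tag{7}$$

The function $Z^2$ is blind in $v^0$. By (R), we may make $v^0$ independent and uniform in (7). Then $w^0$ is also independent of $(e,v)$.

*Step 3: extracting labels.* For a table $\beta$, let $\chi_\beta(y)=(-1)^{\beta\cdot y}$, and let $|\beta|$ be the number of nonzero columns of $\beta$. Define the table $\pi\beta$ by

$$(\pi\beta)(j,l')=\sum_{l:\,\pi(l)=l'}\beta(j,l).$$

By (5),

$$\sigma=\sum_\beta\hat\sigma(\beta)\,\chi_\beta(w^0)\chi_{\pi\beta}(w^1)\chi_\beta(w^2),$$

where $\hat\sigma(\beta)$ is the difference between the means of $\chi_\beta(\xi)$ for the messages $w$ and $w'$.

A nontrivial character of $\mathbb F_2^3$ has mean $0$ or $\pm1/2$ on the triples with a given majority. Hence $\hat\sigma(\beta)^2\le4^{1-|\beta|}\le1/|\beta|$ for $\beta\ne0$. If $\pi\beta=0$, then every row of $\beta$ sums to zero. Changing a message bit amounts to adding $(1,1,1)$ to a whole row of $\xi$, so in this case $\hat\sigma(\beta)=0$.

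Let $\hat\Gamma_s$ be the Fourier transform of $\Gamma_s$ in $w^s$. For fixed $(e,v)$, Parseval's identity gives

$$\mathbb E_{w^0}Z^2\le\sum_{\beta:\,\pi\beta\neq0}\frac{\hat\Gamma_1(\pi\beta)^2\,\hat\Gamma_2(\beta)^2}{|\beta|}. \tag{8}$$

For $l\in\Sigma$, put

$$p_s(l)=\sum_{\beta:\ \text{column }l\text{ is nonzero}}\frac{\hat\Gamma_s(\beta)^2}{|\beta|}.$$

The vector $p_s$ is a function of $(u_s,v)$, with values in the simplex $\Delta=\{p\in\mathbb R^\Sigma:p\ge0,\ \sum_lp(l)\le1\}$. Each nonzero column of $\pi\beta$ has a nonzero column of $\beta$ among its preimages. Therefore $\sum_lp_1(\pi(l))p_2(l)$ is at least the right side of (8), and

$$\lim\mathbb E\sum_lp_1(\pi(l))\,p_2(l)\ge(\eta-2\kappa)^2. \tag{9}$$

*Step 4: making the labels local.* For each index, fix $v^0$ so that the expectation in (9) does not decrease. The coordinates of $p_s$ are fixed polynomials in the functions obtained from $\Gamma_s$ by fixing $w^s$. So $p_1$ is blind in $v^2$, and $p_2$ is blind in $v^1$.

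Apply Proposition 2 to $\Phi=p_1$ and the simplex $\Delta$, with $u=u_1$, $a=v^1$, $b=e$ and $z=v^2$. For $\mathcal F$ take the convex hull of the cylinder products in $v^1$, and let $Y_{l'}=\sum_{l:\pi(l)=l'}p_2(l)$. This replaces $p_1$ by a $\Delta$-valued function $q_1(u_1,v^1,v^2)$ that is blind in $v^1$ and blind in $v^2$. The symmetric application, with $Y_l=q_1(\pi(l))$, replaces $p_2$ by a function $q_2(u_2,v^1,v^2)$ with the same properties. The total loss in (9) is at most $2\kappa$.

By (R), we may now make first $v^1$ and then $v^2$ independent and uniform. For any fixed values of these variables, $q_s$ depends only on the vertex $u_s$. Label each vertex independently according to its vector, assigning any unused probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_e\sum_lq_1(\pi(l))q_2(l)$, and it is at most $\delta_1$. Thus

$$(\eta-2\kappa)^2-2\kappa\le\eta^2/2 ,$$

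which is false for small $\kappa$. □

## 6. Schemes on Boolean variables

We next represent the blocks by Boolean variables. Fix $d$, and number the $r=2^{d+1}-1$ nodes of the tree. Fix a finite set $\Theta$, nonempty subsets $\Theta_1,\dots,\Theta_r$ of it, and $\gamma\in(0,1)$.

The variables will be partitioned into equal *cells* indexed by $\Theta$. Let $U_i$ be the union of the cells in $\Theta_i$. A vector is *balanced* if exactly half of its entries in every cell are 1. A set of variables *covers* node $i$ if it contains more than a fraction $1-\gamma$ of every cell in $\Theta_i$. It is *light* if it covers at most $d$ nodes.

**Proposition 5.** *Fix also $K\ge2$, $M$ and $\eta>0$. From a 3-CNF formula one can construct in polynomial time an integer $n$, with $2^n$ polynomially bounded, and disjoint nonempty sets $D_w\subseteq\{0,1\}^n$, $w\in\{0,1\}^M$, of balanced vectors. Their sizes differ by a factor of at most $1+\eta$, and $n$ can be made larger than any prescribed constant. Moreover:*

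(a) *If the formula is satisfiable, then for every $j$ there are Boolean functions $h_{j,1},\dots,h_{j,c_d}$ such that $w_j=g_d(h_{j,1}(x),\dots,h_{j,c_d}(x))$ for all $w$ and all $x\in D_w$. A function assigned to node $i$ depends only on $x[U_i]$.*

(b) *If the formula is unsatisfiable, $R_1,\dots,R_K$ are light, and $|f_k|\le1$, then the averages of $\Psi(x)=\prod_kf_k(x[R_k])$ over any two of the sets $D_w$ differ by at most $\eta$.*

**Proof.** Take the parameters $\delta_j$ and $t$ of Proposition 4 for error $\eta/2$, and construct the corresponding label cover instances. If the formula has size $N$, every block can be written with $L=O(\log N)$ bits. We may assume that $N$ is large and that $L\ge\log N$. Put $\ell=CL$, where $C$ is a large integer constant, and let $\mathbb F$ be the field with $2^\ell$ elements.

*Construction.* Let $\alpha=\gamma/(4rK)$. By [20], one can construct a list of $n_0=O(\ell)$ vectors in $\mathbb F^{r\times K}\cong\mathbb F_2^{rK\ell}$ on which every nontrivial character has mean at most $\alpha$ in absolute value. Repeating the list, we make $n_0$ even. A binary subspace of index $I$ contains at most a fraction $1/I+\alpha$ of the list. Hence any set of at least $2\alpha n_0$ of these vectors spans a subspace of index at most $1/\alpha$.

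Let $H:\mathbb F_2^{n_0}\to\mathbb F^{r\times K}$ be the $\mathbb F_2$-linear map with these columns. Give each cell $n_0$ variables, so that $n=|\Theta|n_0=O(\log N)$. Define

$$b_{i,k}(x)=\sum_{\theta\in\Theta_i}H_{i,k}(x[\theta]),\qquad y_i(x)=\text{the first $L$ bits of }\prod_{k=1}^Kb_{i,k}(x).$$

Let $D_w$ consist of the balanced vectors $x$ for which $y(x)=(y_1(x),\dots,y_r(x))$ is an encoding of $w$. These sets are disjoint and can be listed in polynomial time. Since $y_i$ depends only on $x[U_i]$, Proposition 3 gives (a).

*Partition into boxes.* Let $R_1,\dots,R_K$ be light, and let $C_k$ be the set of nodes covered by $R_k$. Choose pairwise disjoint sets $X_{i,k}$ of $\lceil2\alpha n_0\rceil$ variables, each inside one cell of $\Theta_i$, such that $X_{i,k}\cap R_k=\emptyset$ whenever $i\notin C_k$. A greedy choice succeeds, because $rK\lceil2\alpha n_0\rceil\le\gamma n_0$.

Classify the assignments to $X_{i,k}$ by their number of ones and by all coordinates of their image under $H$ except coordinate $(i,k)$. Here an assignment is extended by zeros to its cell. A *box* is obtained by choosing one class $V_{i,k}$ for every pair $(i,k)$ and fixing all remaining variables. The balanced vectors form a disjoint union of boxes. On a box, $b_{i,k}$ depends only on $v_{i,k}=x[X_{i,k}]$, and $\Psi$ is a product with the $d$-pattern $C_1,\dots,C_K$.

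Call a class $V_{i,k}$ *bad* if $H_{i,k}$ takes some value on more than a fraction $2^{-3\ell/4}$ of it. Call a box *good* if it uses no bad class. For a uniform assignment to $X_{i,k}$, each value of $H$ has probability at most $2^{-rK\ell}/\alpha$. A bad class therefore has probability at most $2^{3\ell/4-rK\ell}/\alpha$. There are at most $(n+1)2^{(rK-1)\ell}$ classes, so the bad ones have total probability at most $(n+1)2^{-\ell/4}/\alpha$.

At least a fraction $(n+1)^{-|\Theta|}$ of all vectors are balanced. Thus, for large $N$, the good boxes contain all but a fraction $2^{-\ell/5}$ of the balanced vectors.

*Good boxes give storages.* Fix a good box, a node $i$, and a nontrivial additive character $\chi$ of $\mathbb F$. For $G=\chi(b_{i,1}\cdots b_{i,K})$, the right side of (2) equals $\mathbb E\,\chi(s_1\cdots s_K)$, where $s_k$ is the sum of two independent copies of $b_{i,k}$. The $s_k$ are independent, and none takes any value with probability above $2^{-3\ell/4}$.

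For $a\ne0$, the matrix $(\chi(ass'))_{s,s'\in\mathbb F}$ has operator norm $2^{\ell/2}$. Hence $|\mathbb E\,\chi(as_1s_2)|\le2^{\ell/2-3\ell/4}$. Conditioning on $s_3,\dots,s_K$, we get $\mathbb E\,\chi(s_1\cdots s_K)\le K2^{-\ell/4}$.

For $y\in\{0,1\}^L$, let $\mu_{i,y}$ be $2^L$ times the indicator of $y_i(x)=y$. Expanding it in characters and using (2), we obtain

$$|\mathbb E(\mu_{i,y}-1)\varphi|\le\tau:=2^L\big(K2^{-\ell/4}\big)^{1/2^K}$$

for all $\varphi\in\mathcal C(V_{i,1}\times\dots\times V_{i,K})$. When $\tau\le1/2$, the densities $\mu_{i,y}/\mathbb E\mu_{i,y}$ are at most $2^{L+1}$ and satisfy the same estimate with $4\tau$. For $C$ large enough, they form a storage of quality $t$, and $\tau=o(1)$ as $N\to\infty$.

*Averaging.* Let $P_w(y)$ be the probability that the encoding of $w$ equals $y$. For a uniform balanced $x$, put

$$A_w(\Psi)=\mathbb E\big[\Psi(x)\,2^{rL}P_w(y(x))\big].$$

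This is $\sum_{x\in D_w}\Psi(x)$ multiplied by a constant independent of $w$. On a good box, the conditional expectation is $\mathbb E_w\Psi+O(r\tau)$, for the storage just constructed. The other boxes contribute at most $2^{rL-\ell/5}=o(1)$, provided that $C>5r$.

Taking $\Psi=1$ and empty sets $R_k$ gives $A_w(1)=1+o(1)$ for every formula. This proves the assertions about the sizes of the sets $D_w$. For an unsatisfiable formula, Proposition 4 applies on every good box and gives $|A_w(\Psi)-A_{w'}(\Psi)|\le\eta/2+o(1)$. The average of $\Psi$ over $D_w$ is $A_w(\Psi)/A_w(1)$, so (b) follows. □

## 7. Positive scheme $f=g(h_1(S_1),\dots,h_c(S_c))$

We may assume that $K\ge2$. Prescribe the values of all $K$ gates of a network. An input produces these values exactly when every gate, given the prescribed earlier values, returns its own prescribed value. The indicator of this event has the form $\prod_kf_k(x[R_k])$. The output of the network is therefore a sum of at most $2^K$ such products.

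**Proof of Theorem 1.** Put $q=\lceil1/\varepsilon\rceil$, $d=\lceil q\ln(2/\varepsilon)\rceil$ and $\gamma=\varepsilon/2$. Let

$$\Theta=[q]^r,\qquad\Theta_i=\{\theta\in\Theta:\theta_i=1\}.$$

Then $|U_i|=n/q\le\varepsilon n$.

Every set $R$ of at most $(1-\varepsilon)n$ variables is light. Indeed, at least a fraction $\varepsilon/2$ of the cells have a fraction $\gamma$ or more of their variables outside $R$. None of these cells belongs to $\Theta_i$ if $R$ covers $i$. If $R$ covers $j$ nodes, it follows that $\varepsilon/2\le(1-1/q)^j$, and so $j\le d$.

Apply Proposition 5 with $M=1$ and a small error $\eta'$, and let $T=D_1$ and $F=D_0$. The full table of this pdBf has polynomial size.

If the formula is unsatisfiable, the fractions of $T$ and of $F$ accepted by a $(K,(1-\varepsilon)n)$-network differ by at most $2^K\eta'$. Its accuracy is at most $(1+\eta')(1+2^K\eta')/2$, which is at most $1/2+\eta$ for small $\eta'$.

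If the formula is satisfiable, Proposition 5(a) gives a scheme with $c_d$ inner functions on the sets $U_i$. It remains to make it positive. Every example has exactly $|U_i|/2$ ones in $U_i$. Replace each inner function $h$ on $U_i$ by two functions, equal to $h$ and $1-h$, respectively, on vectors of this weight. Let both be 0 on lighter vectors and 1 on heavier ones. These functions are positive, and exactly $c_d$ of the $2c_d$ new functions equal 1 on every example.

On vectors of weight $c_d$, let the outer function apply $g_d$ to the first member of each pair. Let it be 0 on lighter vectors and 1 on heavier ones. It is positive as well, which proves the theorem with $c=2c_d$. □

**Proof of Theorem 2.** Put $d=2a$, $\gamma=1/2$, $\Theta=[r]$ and $\Theta_i=\{i\}$. The sets $U_i$ form a partition into equal classes. A set of at most $an/r$ variables covers fewer than $2a$ nodes, and hence is light. The rest of the preceding proof applies unchanged. □

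## 8. Completely specified functions

We now add one inner function that recognizes the union of the sets $D_w$. To keep this function from computing the answer, we select the message bit by a second group of variables, as in the addressing functions of [2].

**Proof of Theorem 3.** Use $d$, $\gamma$ and the cells from the proof of Theorem 1. Apply Proposition 5 with $M$ and $\eta$ chosen so that

$$2^K\big(2^K/M+\eta\big)^{1/2^K}<1. \tag{10}$$

Let $n'$ be the resulting number of variables, where $\varepsilon n'\ge KM$. Index the message bits by $\mathbb Z_M$. For $x'\in\{0,1\}^{n'}$, let $J(x')$ be its number of ones modulo $M$. Define a function of $n=2n'$ variables by

$$f(x,x')=\begin{cases}w_{J(x')}&\text{if }x\in D_w,\\0&\text{if $x$ belongs to no }D_w.\end{cases}$$

Suppose that the formula is satisfiable. One inner function, reading $x$, tests membership in $\bigcup_wD_w$. The others are $h_{J(x'),1},\dots,h_{J(x'),c_d}$, and each reads $x'$ and one set $U_i$. This gives (a) with $c=c_d+1$.

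Suppose that the formula is unsatisfiable, and that a $(K,(1-\varepsilon)n)$-network computes $f$. Say that a gate is of the first kind if it omits at least $\varepsilon n'$ variables of $x$. Such a gate reads a light set of those variables. Every other gate omits at least $\varepsilon n'$ variables of $x'$.

Choose disjoint sets $X_1,\dots,X_K$ of $M$ variables of $x'$ each, so that gate $k$ omits $X_k$ whenever it is of the second kind. For $a\in\{0,\dots,M-1\}^K$, set the first $a_k$ variables of each $X_k$ to 1, and all other variables of $x'$ to 0. Then $J=J(a)=\sum_ka_k\bmod M$. Choose $a$ and $w$ independently and uniformly, and then choose $x\in D_w$ uniformly.

Let $\Psi$ be the indicator of a prescribed sequence of gate values, and let $\Psi'$ be the product of its factors of the first kind. For fixed $x$, the other factors form a cylinder product in $a$. By (2) and Jensen's inequality,

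$$|\mathbb E(-1)^f\Psi|^{2^K}\le\mathbb E_{a,a'}\,\mathbb E_{w,x}\Big[(-1)^{\sum_\omega w_{J(a_\omega)}}\prod_\omega\Psi'(x,a_\omega)\Big].$$

Except with probability at most $2^K/M$, the address $J(a)$ differs from $J(a_\omega)$ for every $\omega\ne0$. In that case the sign has mean zero over $w$. For fixed $a,a'$, the last product is a product of at most $K$ functions of light sets. By Proposition 5(b), its conditional mean varies by at most $\eta$ as $w$ varies.

The right side is therefore at most $2^K/M+\eta$. Summing over the sequences of gate values and using (10), we find that the correlation of $(-1)^f$ with $(-1)^{\text{output}}$ is less than 1. This contradicts the assumption that the network computes $f$. □

## 9. Conclusions

We have shown that, unless P = NP, a decomposition with a constant number of small variable sets cannot be found even approximately. Table 1 lists the gaps obtained. In every row, the excluded networks may have any fixed number of gates, arranged in any number of levels.

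**Table 1.** Summary of the NP-hard gaps

| Input | Scheme in case (a) | Set size in (a) | Set size excluded in (b) | Excluded performance |
|---|---|---|---|---|
| pdBf | positive | $\varepsilon n$ | $(1-\varepsilon)n$ | accuracy above $1/2+\eta$ |
| pdBf | positive, on $r=r(a)$ disjoint classes | $n/r$ | $an/r$ | accuracy above $1/2+\eta$ |
| complete truth table | general | $(1/2+\varepsilon)n$ | $(1-\varepsilon)n$ | exact computation |

In all three reductions, the planted sets and the outer function can be supplied with the input. Knowing the true structure thus does not help an algorithm to find even a much coarser one.

Two questions remain open. The first is whether $1/2+\varepsilon$ can be lowered to $\varepsilon$ in Theorem 3. Our construction loses at this point because a single function checks the whole encoding. The second is how fast $K$ may grow with $n$ in Theorem 1. The limiting argument of Section 5 gives no explicit rate.
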